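# LOCAL CONVERGENCE OF PARALLEL FASTICA ON PERIODIC SIGNALS AND ROTH'S THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parallel FastICA converges locally quadratically when the sources are independent. We ask how much periodic data is needed for this to remain true, with every source a fixed point and at every demixing matrix. For the kurtosis contrast and randomly delayed signals, a band of $N$ frequencies admits at most $r_3(N)$ sources, where $r_3(N)$ is the largest size of a subset of $\{1,\dots,N\}$ without three-term arithmetic progressions. The bound is attained. Without any assumption on delays, $m$ sources with uniformly Lipschitz periodic waveforms need $m\exp(c(\log m)^{1/600})$ samples when $m$ is large. This holds for a class of contrasts containing kurtosis and $\log\cosh$. For kurtosis and waveforms with boundedly many harmonics and nonzero kurtosis, $m\exp(O(\sqrt{\log m}))$ samples suffice if the frequencies are well chosen. We also linearise four parallel algorithms exactly on $m$ consecutive tones, where they behave very differently.

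## 1. INTRODUCTION

Independent Component Analysis (ICA) recovers source signals from their linear mixtures, and FastICA [2] is one of its standard algorithms. For independent sources its local convergence is at least quadratic, see [3],[4]. Hüper, Shen and Seghouane [1] proposed three parallel versions based on the QR-decomposition and showed that these inherit the quadratic rate. They remark that finite data usually do not exhibit this rate, especially when the signals are nonperiodic.

It is natural to ask how far their theorem extends to periodic data. Exact independence of $m$ nonconstant signals takes at least $2^m$ samples, whereas whiteness takes only $m+1$.

Fourth-order ICA is known to separate certain deterministic sinusoids [5],[6], and error bounds for deterministic sources are given in [7]. The number of random samples needed for estimation is studied in [8]. Ablin, Cardoso and Gramfort [9] attribute the slowness of FastICA on real data to a neglected part of the Hessian, which is essentially the matrix $J_i$ below. Choosing frequencies to avoid intermodulation goes back to Babcock [10]. We know of no earlier bounds on the amount of periodic data needed for the quadratic rate.

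In this work we show that the question is governed by arithmetic progressions.

- For band-limited, randomly delayed signals and the kurtosis contrast, it is exactly Roth's extremal problem (Theorem 4.2).
- If the rate must survive all cyclic delays, no signals whatever achieve it with $O(m)$ samples (Theorem 4.3).
- For Lipschitz periodic waveforms, synchronisation does not help. A construction for kurtosis matches the shape of this lower bound (Theorems 4.4 and 4.5).

Section 3 shows what replaces the quadratic rate on dense sets of tones. The combinatorial theorems we use are quoted from the literature.

A *record* is a vector $s=(s_1,\dots,s_m)^\top$ of $m\ge3$ real signals. The time axis is either $\mathbb Z_n$, that is, one period of $n$ samples, or $\mathbb R/\mathbb Z$, in which case the signals are continuous. The symbol $\mathbb E$ denotes the time average. A record is *white* if $\mathbb E s=0$ and $\mathbb E ss^\top=I$. The observation is an orthogonal mixture of $s$. All algorithms below commute with orthogonal changes of coordinates, so we take the mixing matrix to be $I$. The demixing matrices are then the signed permutation matrices.

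## 2. ALGORITHMS

Throughout, the contrast $G$ is even and $C^4$, and $G''$ is strictly monotone on $[0,\infty)$. Examples are $\log\cosh x$ and the *kurtosis contrast* $x^4/4$. Monotonicity implies, for any signal $y$,

$$\operatorname{Cov}(G''(y),y^2)\ne0\quad\text{unless } |y| \text{ is constant}.\tag{1}$$

One-unit FastICA is the map on the unit sphere

$$\psi(x)=\frac{\Phi(x)}{\|\Phi(x)\|},\qquad \Phi(x)=\mathbb E[G'(x^\top s)s]-\mathbb E[G''(x^\top s)]\,x .$$

We restate one sweep of each algorithm of [1], keeping its numbering. A sweep acts on an orthogonal matrix, with $\ell\ge1$ FastICA steps per column update.

**Algorithm 2.1** *Apply $\psi^\ell$ to all columns. Take the orthogonal polar factor.*

**Algorithm 2.2** *Apply $\psi^\ell$ to columns $1,\dots,m-1$. Take the Q-factor of the QR-decomposition.*

**Algorithm 2.3** *For $i=1,\dots,m-1$ in turn, project column $i$ onto the orthogonal complement of the updated columns before it, normalise, and apply $\psi^\ell$. Take the Q-factor.*

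**Algorithm 2.4** *For $j=2,\dots,m-1$ in turn, apply $\psi^\ell$ to columns $1,\dots,j-1$, project column $j$ onto their orthogonal complement, and normalise. Then perform a sweep of Algorithm 2.2.*

Put

$$\beta_i=\mathbb E[s_iG'(s_i)-G''(s_i)],\qquad a_i=G''(s_i)-\mathbb E G''(s_i).$$

A white record is *exact* if $\psi(e_i)=\pm e_i$ for all $i$. Equivalently, $\beta_i\neq0$ and $\mathbb E[G'(s_i)s_j]=0$ for $j\ne i$. Signs of columns play no role, so near $\pm e_i$ we replace $\psi$ by $\operatorname{sgn}(\beta_i)\psi$. Every demixing matrix is then a fixed point of every sweep, and the sweeps are $C^2$ near it.

For an exact record, let $J_i$ be the symmetric matrix whose $i$-th row and column vanish and whose other entries are

$$(J_i)_{jk}=\mathbb E[a_is_js_k]/\beta_i .\tag{2}$$

Fix a demixing matrix and renumber the sources so that it is $I$. Tangent vectors are skew matrices $A$, with coordinates $A_{ji}$ for $j>i$ and the Euclidean norm. Let $D:A\mapsto A'$ be the derivative of a sweep, and let $\rho$ denote the spectral radius.

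**Lemma 2.5** *For $j>i$, the entry $A'_{ji}$ equals*

$$\tfrac12\big[(J_i^\ell Ae_i)_j-(J_j^\ell Ae_j)_i\big]\qquad\text{for Algorithm 2.1,}$$

$$(J_i^\ell Ae_i)_j\qquad\text{for Algorithm 2.2,}$$

$$\sum_{k<i}(J_i^\ell)_{jk}A'_{ki}+\sum_{k>i}(J_i^\ell)_{jk}A_{ki}\qquad\text{for Algorithm 2.3.}$$

*For Algorithms 2.2–2.4, $D$ is block triangular. Its $i$-th diagonal block is $\big((J_i^{\ell_i})_{jk}\big)_{j,k>i}$, where $\ell_i=\ell$ for Algorithms 2.2 and 2.3, and $\ell_i=\ell(m-i)$ for Algorithm 2.4.*

PROOF. We have $\Phi(e_i)=\beta_ie_i$. For $v\perp e_i$ and $j\neq i$, whiteness shows that the $j$-th component of $\mathrm D\Phi(e_i)v$ is $\mathbb E[a_is_j\,v^\top s]$. Hence $\mathrm D\psi(e_i)=J_i$.

To first order, the polar factor of $I+B$ is $I+\frac12(B-B^\top)$. The Q-factor is $I+A'$, with $A'$ skew and $A'_{ji}=B_{ji}$ for $j>i$. This gives the first two formulas. In Algorithm 2.3, projecting column $i$ against the updated columns $e_k+Be_k$, $k<i$, replaces its $k$-th entry by $-B_{ik}=A'_{ki}$. This gives the third.

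In Algorithms 2.2–2.4 the new column $i$ depends only on the old columns $1,\dots,i$. If the first $i-1$ of these are unperturbed, the projection has no effect on column $i$, which receives $\ell_i$ FastICA steps. □

We call a record *quadratic* if it is exact and $J_1=\dots=J_m=0$.

**Corollary 2.6** *Fix an exact record, any $\ell$, and one of Algorithms 2.2–2.4, with sweep $T$. A local bound $\|T(X)-X^*\|\le C\|X-X^*\|^2$ holds at every demixing matrix $X^*$ if and only if the record is quadratic. Moreover, $\rho(D)\ge\rho(J_i)^{\ell_1}$ at each demixing matrix whose first column is $\pm e_i$.*

PROOF. The bound holds exactly when $D=0$. If all $J_i$ vanish, the last application of $\psi$ removes the first-order error of each of the columns $1,\dots,m-1$, so $D=0$. If source $i$ comes first, the first diagonal block of $D$ is $J_i^{\ell_1}$ restricted to $e_i^\perp$. As $J_i$ is symmetric, this block has a nonzero eigenvalue unless $J_i=0$. □

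Thus the quadratic records are the exact records on which the conclusion of [1, Theorem 4.1] holds at every demixing matrix.

## 3. EXAMPLES

Let $F\subset\{N+1,\dots,2N\}$, and consider the *tones*

$$s_f(t)=\sqrt2\cos\theta_f,\qquad \theta_f=2\pi ft+\varphi_f,\qquad f\in F,\ t\in\mathbb R/\mathbb Z .$$

We label rows and columns by frequency. For the kurtosis contrast, any $n>8N$ equally spaced samples give exactly the same map $\psi$, because no frequency above $8N$ is averaged.

For $d>0$, put $\gamma(f,d)=\cos(2\varphi_f-\varphi_{f-d}-\varphi_{f+d})$ if $f-d,f,f+d\in F$, and $\gamma(f,d)=0$ otherwise.

**Lemma 3.1** *The tones form an exact record. For every contrast, the only possibly nonzero entries of $J_f$ are*

$$(J_f)_{f+d,f-d}=(J_f)_{f-d,f+d}=-\gamma(f,d).$$

PROOF. Whiteness is clear. Put $c=\mathbb E[G''(s_f)\cos2\theta_f]$. Since $\cos2\theta_f=s_f^2-1$, we have $c\ne0$ by (1). Integration by parts gives $\mathbb E[s_fG'(s_f)]=\mathbb E[2\sin^2\theta_f\,G''(s_f)]$, so $\beta_f=-c$.

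The signal $G'(s_f)$ contains only odd harmonics of $f$, and $3f>2N$. Hence the record is exact.

Next, $a_f=2c\cos2\theta_f$ plus higher even harmonics, whose frequencies exceed $4N$. Also $s_gs_h=\cos(\theta_g+\theta_h)+\cos(\theta_g-\theta_h)$. So $\mathbb E[a_fs_gs_h]$ equals $c\cos(2\varphi_f-\varphi_g-\varphi_h)$ if $g+h=2f$, and vanishes otherwise. Dividing by $\beta_f$ cancels $c$. □

Write $u(f,d)=A_{f+d,f}$ for $f,f+d\in F$, and regard it as a variable on the edge $\{f,f+d\}$. Define

$$u_-=\gamma(f,d)^\ell\,u(f-d,d),\qquad u_+=\gamma(f+d,d)^\ell\,u(f+d,d)\qquad(\ell\text{ odd}),$$

$$u_-=\gamma(f,d)^\ell\,u(f,d),\qquad u_+=\gamma(f+d,d)^\ell\,u(f,d)\qquad(\ell\text{ even}).$$

By Lemmas 2.5 and 3.1, Algorithm 2.1 gives $u'(f,d)=\frac12(u_-+u_+)$. Algorithm 2.2 gives $u'(f,d)=u_-$ if column $f$ precedes column $f+d$, and $u'(f,d)=u_+$ otherwise. In both cases $D$ splits along the maximal arithmetic progressions in $F$.

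**Proposition 3.2** *Let $m\ge4$ and $F=\{m+1,\dots,2m\}$, with all phases zero. At the demixing matrix that lists the frequencies in increasing order, the following holds for every contrast.*

| Algorithm | $\ell$ odd | $\ell$ even |
|---|---|---|
| 2.1 | $\rho(D)=\cos(\pi/m)$ | eigenvalue $1$ |
| 2.2 | $\Vert D^k\Vert=1$ for $k\le m-2$, and $D^{m-1}=0$ | eigenvalue $1$ |
| 2.3 | $D=0$ | eigenvalue $1$ |
| 2.4 | eigenvalue $1$ | eigenvalue $1$ |

PROOF. Let $\ell$ be odd, and consider a maximal progression with $L$ terms. On its $L-1$ edges, Algorithm 2.1 acts as half the adjacency matrix of a path, with eigenvalues $\cos(\pi k/L)$ for $1\le k<L$. Algorithm 2.2 acts as a shift. The largest $L$ is $m$. Algorithm 2.3 gives $u'(f,d)=\gamma(f,d)^\ell u'(f-d,d)$, so $u'=0$ by induction on $f$.

For even $\ell$, Algorithm 2.1 fixes the coordinate $u(m+2,1)$. Finally, suppose $\ell_i$ is even and $2\le i\le m-1$. Then the $i$-th diagonal block in Lemma 2.5 is a diagonal matrix containing an entry $1$. Taking $i=m-2$ covers all remaining cases. □

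For $\ell=1$, halving the worst linearised error therefore takes order $m^2$ sweeps of Algorithm 2.1, $m-1$ sweeps of Algorithm 2.2, and one sweep of Algorithm 2.3. Slow convergence cannot be avoided by choosing other phases or another order.

**Proposition 3.3** *Fix $\delta,\varepsilon>0$ and integers $\ell,K\ge1$. Let $N$ be sufficiently large and $|F|\ge\delta N$. For all phases, contrasts and demixing matrices, Algorithm 2.1 has $\rho(D)\ge1-\varepsilon$, and Algorithm 2.2 has $\|D^k\|\ge1-\varepsilon$ for $1\le k\le K$.*

PROOF. Fix large integers $q$ and $L\ge2K+2$. Divide the circle into $q$ equal arcs. One arc contains the phases of at least $\delta N/q$ tones. By Szemerédi's theorem [11], for large $N$ their frequencies contain a progression of $L$ terms. At its interior terms, $\gamma\ge\gamma_0:=\cos(4\pi/q)$.

For Algorithm 2.1, $D$ is symmetric. Its Rayleigh quotient on the indicator vector of the $L-1$ edges is at least $\gamma_0^\ell(L-2)/(L-1)$.

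For Algorithm 2.2, each edge copies the value of itself or of an adjacent edge, multiplied by some $\gamma^\ell$. Tracing a central edge back through $k\le K$ sweeps never leaves the progression. So $D^k$ has an entry at least $\gamma_0^{\ell k}$. Both bounds exceed $1-\varepsilon$ if $q$ and $L$ are large enough. □

## 4. LOCAL CONVERGENCE

We now pass from tones to general signals. Unrelated sources have no reason to be synchronised, so we first consider the delayed records

$$s^\tau(t)=(s_1(t-\tau_1),\dots,s_m(t-\tau_m))^\top .$$

Hats denote Fourier coefficients, and the *spectrum* of a signal is their support.

**Lemma 4.1** *Assume one of the following.*

- *The time axis is $\mathbb Z_n$, and $s^\tau$ is quadratic for all $\tau\in\mathbb Z_n^m$.*
- *The $s_i$ are trigonometric polynomials, the contrast is kurtosis, and $s^\tau$ is quadratic for a set of $\tau$ of positive measure.*

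*Then the spectra of the $s_i$ are pairwise disjoint. Moreover, for distinct $i,j,k$,*

$$\hat a_i(x)\,\hat s_j(y)\,\hat s_k(z)=0\quad\text{if }x+y+z=0,\tag{3}$$

$$\hat a_i(x)\,\widehat{s_j^2}(-x)=0\quad\text{for all }x.\tag{4}$$

PROOF. Consider $\mathbb E[s_i^\tau s_j^\tau]$, $\mathbb E[a_i^\tau s_j^\tau s_k^\tau]$ and $\mathbb E[a_i^\tau (s_j^\tau)^2]$ as functions of $\tau$. They vanish identically. In the second case this is because they are trigonometric polynomials vanishing on a set of positive measure. Their Fourier coefficients are $\hat s_i(x)\hat s_j(-x)$ and the products in (3) and (4). □

**Theorem 4.2** *Use the kurtosis contrast. Let $s_1,\dots,s_m$ be trigonometric polynomials whose positive frequencies all lie in one interval of $N\ge4$ consecutive integers. If $m>r_3(N)$, then for almost every $\tau$ the record $s^\tau$ is not quadratic.*

*Conversely, there are $r_3(N)$ tones in $\{N+1,\dots,2N\}$ that form a quadratic record for all delays and all contrasts.*

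PROOF. Suppose $s^\tau$ is quadratic on a set of positive measure. Let $f_i$ be the highest frequency of $s_i$. By Lemma 4.1 the $f_i$ are distinct. Since $a_i=3(s_i^2-1)$, we have $\hat a_i(2f_i)=3\hat s_i(f_i)^2\ne0$. A relation $2f_i=f_j+f_k$ with distinct indices would contradict (3) at $(2f_i,-f_j,-f_k)$. Hence $m\le r_3(N)$.

For the converse, take a largest progression-free $F$ in Lemma 3.1. Delays change only the phases, and every $\gamma(f,d)$ vanishes. □

Behrend's construction [12] gives $r_3(N)\ge N\exp(-C\sqrt{\log N})$. Following Kelley and Meka [13], Bloom and Sisask [14] proved $r_3(N)\le N\exp(-c(\log N)^{1/9})$; see [15] for a further improvement. The least bandwidth for $m$ sources in Theorem 4.2 therefore lies between

$$m\exp(c(\log m)^{1/9})\quad\text{and}\quad m\exp(C\sqrt{\log m}).$$

The next result assumes nothing about spectra or amplitudes, and it allows aliasing.

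**Theorem 4.3** *For every $\varepsilon>0$ there is $n_0$ with the following property. For any contrast and any $n\ge n_0$, a record on $\mathbb Z_n$ that is quadratic for all delays has $m\le\varepsilon n$.*

PROOF. First consider the signals with $|s_i|\equiv1$. They are rational-valued. By Galois conjugation, each of their spectra is a union of classes $\{x:\gcd(x,n)=d\}$. The spectra are nonempty and disjoint, so there are at most as many such signals as divisors of $n$, hence at most $2\sqrt n$.

For each of the remaining $m'$ signals, (1) gives

$$0\ne\mathbb E[a_is_i^2]=\sum_x\hat a_i(x)\,\widehat{s_i^2}(-x).$$

Choose $x_i$ giving a nonzero term. Then choose $y_i,z_i$ in the spectrum of $s_i$ with $x_i+y_i+z_i=0$.

We claim that $x_i+y_j+z_k=0$ forces $i=j=k$. Three distinct indices are excluded by (3). If $j=i$, then $z_k=z_i$, so $k=i$ by disjointness of the spectra. The case $k=i$ is the same. If $j=k\ne i$, then $x_i=x_j$, which contradicts (4).

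The rest is the standard passage to a graph. Take three copies of $\mathbb Z_n$. For all $v$ and $i$, join $v$ in the first copy to $v+x_i$ in the second, $v$ in the second to $v+y_i$ in the third, and $v$ in the third to $v+z_i$ in the first. By the claim there are $3nm'$ edges, each lying in exactly one triangle. Ruzsa and Szemerédi [16] proved that a graph on $V$ vertices with this property has $o(V^2)$ edges. Hence $m'=o(n)$. □

For kurtosis, the tones of Theorem 4.2 with $n=8N+1$ show that $\varepsilon n$ cannot be replaced by $n^{1-\varepsilon}$.

We next drop the assumption on delays. The argument must now rule out cancellation between Fourier terms. Let $H_B$ be the set of functions $h:\mathbb R/\mathbb Z\to\mathbb R$ with mean $0$, variance $1$ and Lipschitz constant at most $B$. We use the corners theorem of Jaber, Liu, Lovett, Ostuni and Sawhney [17, Theorem 1.1]: there is $c_0>0$ such that, for every finite abelian group $\Gamma$, a subset of $\Gamma^2$ containing no triple $(x,y),(x+d,y),(x,y+d)$ with $d\neq0$ has density at most $\exp(-c_0(\log|\Gamma|)^{1/600})$.

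**Theorem 4.4** *For every $G$ and $B$ there are $\eta>0$ and $m_0$ with the following property. Let*

$$s_i(t)=h_i(f_it/n),\qquad h_i\in H_B,\quad f_i\in\{0,\dots,n-1\},$$

*be an exact record on $\mathbb Z_n$ with $m\ge m_0$ and*

$$n\le m\exp\big(\tfrac{c_0}{2}(\log m)^{1/600}\big).\tag{5}$$

*Then $\rho(J_i)\ge\eta$ for some $i$. In particular, the record is not quadratic.*

PROOF. *Step 1: a resonance for each waveform.* The set $H_B$ is compact in the uniform norm. For $h\in H_B$ put $a_h=G''\circ h-\int G''\circ h$. The functions $h$ and $a_h$ have mean zero and a common Lipschitz bound $\Lambda=\Lambda(G,B)$. By Parseval and Cauchy–Schwarz, each such function $g$ satisfies

$$\sum_p|\hat g(p)|\le\Lambda,\qquad\sum_{|p|>P}|\hat g(p)|\le\Lambda/\sqrt P.\tag{6}$$

Let $\nu=(\nu_1,\nu_2,\nu_3)$ range, up to sign, over triples of nonzero integers with sum $0$ and greatest common divisor $1$. Put

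$$T_\nu(h,h',h'')=\sum_{l\in\mathbb Z}\hat a_h(l\nu_1)\,\hat h'(l\nu_2)\,\hat h''(l\nu_3).$$

This is continuous on $H_B^3$, by Cauchy–Schwarz. Grouping the terms of an absolutely convergent series gives

$$\sum_\nu T_\nu(h,h,h)=\int a_hh^2 .$$

The integral is nonzero by (1), since $h$ has a zero and variance $1$. So $T_\nu(h,h,h)\ne0$ for some $\nu$.

By compactness, $H_B$ is covered by $K$ sets $U$ of diameter less than $1$, each with a triple $\nu$ such that $|T_\nu|\ge\eta_0>0$ on $U^3$. Choose an integer $P$ that bounds the absolute entries of these $K$ triples and satisfies $3\Lambda^3/\sqrt P\le\eta_0/2$. The numbers $K,\eta_0,P$ depend only on $G$ and $B$.

*Step 2: a short interval of frequencies.* One set $U$, with triple $\nu$, contains at least $m/K$ of the $h_i$. The corresponding $f_i$ are distinct. Otherwise $\mathbb E(s_i-s_j)^2<1$ for some $i\neq j$, contradicting whiteness. Put

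$$\delta=\frac m{Kn},\qquad\epsilon=\frac{\delta}{24P},\qquad M=\Big\lfloor\frac{\epsilon n}{2P}\Big\rfloor=\Big\lfloor\frac m{48KP^2}\Big\rfloor .$$

Call $f$ *bad* if $bf/n$ is at distance less than $\epsilon$ from an integer for some $b\in\{1,\dots,3P\}$. Each $b$ accounts for at most $2\epsilon n+b$ values of $f$. So for large $m$ the number of bad values is at most

$$6P\epsilon n+9P^2\le m/(2K).$$

Cover $\{0,\dots,n-1\}$ by at most $2n/M$ intervals of $M$ integers. One of them contains a set $S$ of at least $\delta M/4$ frequencies that are not bad and whose waveforms lie in $U$.

*Step 3: a resonant triple.* We use the usual projection from corners. Let $\Gamma=\mathbb Z_{2PM}$. Since $\gcd(\nu_2,\nu_3)=1$, the set

$$\{(x,y)\in\Gamma^2:\ \nu_3x-\nu_2y\in S \bmod 2PM\}$$

has density at least $\delta/(8P)$. For large $m$ we have $|\Gamma|\ge\sqrt m$, and by (5) this density exceeds the bound in the corners theorem.

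A corner yields $f_i,f_j,f_k\in S$ with $f_j\equiv f_i+\nu_3d$ and $f_k\equiv f_i-\nu_2d$, where $d\ne0$ in $\Gamma$. Therefore

$$\nu_2(f_j-f_i)+\nu_3(f_k-f_i)=0.\tag{7}$$

Indeed, the left side is divisible by $2PM$ and smaller than $2PM$ in modulus. The three frequencies are not all equal, because $\nu_2d=\nu_3d=0$ would give $d=0$. As all entries of $\nu$ are nonzero, (7) shows that they are distinct.

*Step 4: no cancellation.* Since $\mathbb E[s_js_k]=0$, we may change $a_i$ by a constant. Hence

$$\mathbb E[a_is_js_k]=\sum\hat a_{h_i}(p_1)\,\hat h_j(p_2)\,\hat h_k(p_3),$$

where the sum is over all $p\in\mathbb Z^3$ with $p_1f_i+p_2f_j+p_3f_k\equiv0\pmod n$. By (7), all multiples of $\nu$ occur.

Conversely, suppose $p$ occurs and all $|p_a|\le P$. Then

$$(p_1+p_2+p_3)f_i\equiv-p_2(f_j-f_i)-p_3(f_k-f_i)\pmod n,$$

and the right side has modulus less than $2PM\le\epsilon n$. As $f_i$ is not bad, $p_1+p_2+p_3=0$. The right side must then be zero, so by (7) $p$ is a multiple of $\nu$.

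By (6), the terms that are not multiples of $\nu$ thus contribute at most $3\Lambda^3/\sqrt P\le\eta_0/2$. So $|\mathbb E[a_is_js_k]|\ge\eta_0/2$. Finally, $|\beta_i|$ is bounded in terms of $G$ and $B$, and the spectral radius of a symmetric matrix is at least the modulus of any entry. □

Behrend's sphere construction gives an upper bound of the same shape, for prescribed waveforms.

**Theorem 4.5** *Let $h_1,\dots,h_m$ be trigonometric polynomials of degree at most $\Delta$, with mean $0$, variance $1$ and $\int(h_iG'(h_i)-G''(h_i))\ne0$. There are positive integers $f_i\le m\exp(C_\Delta\sqrt{\log m})$ such that the record $s_i(t)=h_i(f_it)$ on $\mathbb R/\mathbb Z$ is quadratic for all delays. For the kurtosis contrast, this remains true on any $n>4\Delta\max f_i$ equally spaced samples.*

PROOF. Put $d=\lceil\sqrt{\log m}\rceil+2$ and $b=\lceil(dm)^{1/(d-2)}\rceil$. Some sphere centred at $0$ contains at least $b^{d-2}/d\ge m$ points of $\{0,\dots,b-1\}^d$. Choose $v_1,\dots,v_m$ among them, and let $g_i$ be the integer with digit vector $v_i$ in base $2\Delta b$. Put $M=(2\Delta b)^d$ and $f_i=2\Delta M+g_i$. Then $\log f_i\le\log m+O_\Delta(\sqrt{\log m})$.

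Suppose that $p_1f_i+p_2f_j+p_3f_k=0$, where $j,k\ne i$ and $|p_2|,|p_3|\le\Delta$. Then

$$|p_1+p_2+p_3|\,f_i=|p_2(g_j-g_i)+p_3(g_k-g_i)|<2\Delta M\le f_i ,$$

so both sides of the equality vanish. Comparing digits gives

$$p_2(v_j-v_i)+p_3(v_k-v_i)=0 .$$

If $j\ne k$, then $p_2=p_3=0$, since three points of a sphere are not collinear. If $j=k$, then $p_2+p_3=0$. In both cases $p_1=0$.

It follows that, for all delays and every continuous function $g$,

$$\mathbb E[g(s_i)s_j]=0,\qquad\mathbb E[g(s_i)s_js_k]=\mathbb E[g(s_i)]\,\mathbb E[s_js_k].$$

Taking $g$ to be the identity, $G'$ and $G''$ gives whiteness, exactness and $J_i=0$. For kurtosis, all averaged frequencies are at most $4\Delta\max f_i$, so sampling changes nothing. □

For independent sources the kurtosis contrast gives cubic convergence [2]. On records as short as those above this is lost, by a dimension count in the style of Rao [18].

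**Proposition 4.6** *Use the kurtosis contrast and $\ell=1$. If Algorithm 2.2 or 2.3 is locally cubically convergent at every demixing matrix of an exact record on $\mathbb Z_n$, then $n\ge m(m-1)/2$.*

PROOF. The first column follows $\psi$, so $\psi$ is cubically convergent at every $e_i$. Here $\Phi(x)=\kappa(x,x,x,\cdot)$, where $\kappa$ is the fourth cumulant tensor. Expanding at $e_i$ shows that $\kappa_{iiij}=\kappa_{iijk}=\kappa_{ijkl}=0$ whenever $j,k,l\ne i$. Thus all cross-cumulants vanish. The $m(m-1)/2$ products $s_is_j$ with $i<j$ are then orthonormal on $\mathbb Z_n$. □

Two of our assumptions cannot simply be removed.

First, the lower bounds concern convergence at every demixing matrix. In Proposition 3.2, with kurtosis and odd $\ell$, Algorithm 2.3 is quadratically convergent at one demixing matrix with only $8m+1$ samples.

Second, let $n$ be a power of two. The $n-1$ nonconstant Walsh sequences form a quadratic record, because $a_i=0$, $G'(s_i)=G'(1)s_i$ and $\beta_i=G'(1)-G''(1)\neq0$. So Theorem 4.3 needs the delays, and Theorem 4.4 needs some restriction on the waveforms. We do not know whether synchronised, uniformly bounded signals with $\operatorname{Var}(s_i^2)$ bounded away from zero can form quadratic records with $n=O(m)$.
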